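\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\textbf{Sharp Global Guarantees for the Local Minima of Dynamic Dimension Reduction}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Core components, one-sided dynamic principal components and dynamic redundancy analysis reduce a large vector time series to a few filtered series whose lags are used for prediction. They are defined by a nonconvex least squares problem and computed by local descent. We determine how far the result can be from the global optimum, for the population loss when lags may be added freely. Every local minimum with $r$ components explains at least a fraction $1-(Cs/r)^{r/(40s)}$ of the variance explained by the best $s\le r$ components. The constant $C$ is absolute: the bound involves no model, dimension, lag length or condition number. A factor model shows that the order of the exponent is exact. Thus the number of components needed to bring every local minimum within a fraction $\varepsilon$ of the best $s$ is of order $s\log(1/\varepsilon)/\log\log(1/\varepsilon)$. We also prove that $j$ components extracted one at a time, each at an arbitrary local minimum, attain the fraction $j/(j+s+4)$. No guarantee of this kind holds for the determinant criterion, or when the lags are frozen.
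\end{abstract}

\noindent{\it Keywords:} Core components; Dynamic principal components; Dynamic redundancy analysis; Hardy spaces; Nonconvex optimization; Overparameterization.

\section{Introduction}

A common way to forecast from many time series is to summarize them first in a few components. When the components enter the forecasting equation without lags, as in principal component forecasting \citep{SW} or reduced rank regression \citep{RV}, the optimal ones are found from an eigenvalue problem. The least squares loss is not convex in this case, but \citet{BH} showed that all its local minima are global. When the filters may use the future as well as the past, there is again an eigenvalue solution, one frequency at a time \citep{Br}. Such filters cannot be used in real time.

The case needed for forecasting lies between these two. \citet{PSY} introduced one-sided dynamic principal components, and \citet{PY} extended them to the core components, which predict a vector $\mathbf y_{t+h}$ from a vector $\mathbf z_t$ by
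\begin{equation}\label{rule}
\mathbf f_t=\sum_{j=0}^{c}\beta_j\mathbf z_{t-j},\qquad
\widehat{\mathbf y}_{t+h|t}=\sum_{i=0}^{k}\Gamma_i\mathbf f_{t-i},
\end{equation}
with $\mathbf f_t$ of small dimension. No eigenvalue solution is available, and the coefficients are computed by descent. The existing theory has two parts. The limit points of the algorithm are critical points of the loss, and the global minimizers of the loss are consistent. A link between them is missing, because we do not know what is lost when the algorithm stops at a minimum that is only local. \citet{PSY} point out that reaching the global minimum requires a sufficiently good initial value.

Related problems have been studied in other fields. With white noise predictors, fitting (\ref{rule}) is a low rank approximation of a matrix polynomial, for which \citet{DDDG} give an alternating method and a review. Rule (\ref{rule}) is also a linear convolutional network with a bottleneck. \citet{KMMT} showed that linear convolutional networks with one filter per layer can have local minima that are not global, so the theorem of Baldi and Hornik does not survive the introduction of lags.

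A general remedy is to fit more components than are needed. For some semidefinite programs, \citet{MMMO} proved that the local optima of a factorization of rank $r$ have relative error of order $1/r$. \citet{Zh} proved that, for a strongly convex loss on positive semidefinite matrices, all local minima are global once the rank is multiplied by a factor of the order of the squared condition number. These results do not cover (\ref{rule}). Its loss depends on the products $\Gamma_i\beta_j$ only through their sums over $i+j=l$, so it is not strongly convex in these products, even for white noise.

This article makes two contributions. The first is to find the worst case loss of a local minimum, up to the constant in the exponent. If $r$ components are fitted jointly and lags may be added freely, the largest possible relative loss against the best $s$ components is
\[
\exp\Big\{-\Theta\Big(\frac rs\log\frac rs\Big)\Big\}\qquad\text{as } r/s\to\infty .
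\]
Bad local minima therefore exist for every $r$, but their cost decreases faster than exponentially, uniformly over all dimensions and all stationary processes with purely nondeterministic predictors. The second contribution is an explicit guarantee for the procedure used in practice, in which the components are extracted one after another from the residuals. We are not aware of an earlier bound of either kind. All the results concern the unpenalized population loss.

Section 2 defines the forecasting rules and their local solutions. Section 3 contains the main theorem and a version for rules with finitely many lags. Section 4 treats sequential extraction. Section 5 discusses the methods to which the results apply, and two variants for which they fail. Section 6 presents the worst case example, and Section 7 concludes. The proofs are collected in the Appendix.

\section{Core Components and their Local Solutions}

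\subsection{Definition of the Forecasting Rules}

Let $\mathbf y_t\in\mathbb R^q$ and $\mathbf z_t\in\mathbb R^m$ be jointly weakly stationary with mean zero, and fix a horizon $h\ge0$. Our only other assumption is that $\mathbf z_t$ is purely nondeterministic. By the Wold theorem there is a white noise $\mathbf u_t\in\mathbb R^d$, $d\le m$, with identity covariance and the same closed linear past as $\mathbf z_t$.

We identify a one-sided filter with its transfer function $F(\zeta)=\sum_{j\ge0}F_j\zeta^j$, where the $F_j$ are real matrices. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. A prime denotes the transpose and a star the conjugate transpose. The notation $[A,B]$ joins blocks side by side and $[A;B]$ stacks them. Integrals are over the unit circle with normalized measure. The Hardy spaces $\HH^2$ and $\HH^\infty$ consist of the filters for which, respectively,
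\[
\|F\|_2^2=\sum_j\|F_j\|_F^2=\int\|F\|_F^2
\qquad\text{and}\qquad
\|F\|_\infty=\sup_{|\zeta|<1}\|F(\zeta)\|
\]
are finite. The inner product of $\HH^2$ is written $\langle\cdot,\cdot\rangle$.

The best linear forecast of $\mathbf y_{t+h}$ from the past of $\mathbf z_t$ is $\sum_jH_j\mathbf u_{t-j}$ for a $q\times d$ filter $H\in\HH^2$. A \emph{rule with $r$ components} is a pair $(\Gamma,B)\in\HH^\infty\times\HH^2$ of sizes $q\times r$ and $r\times d$. Its components are $\mathbf f_t=\sum_jB_j\mathbf u_{t-j}$, and its forecast is obtained by applying $\Gamma$ to them. The rule has \emph{finite lags} if it is of the form (\ref{rule}) for some $c$ and $k$.

Write $K=\Gamma B$. The mean squared error of the rule exceeds that of the best linear forecast by $\|H-K\|_2^2$. Hence the variance that it explains is
\[
\EV(K)=\E\|\mathbf y_{t+h}\|^2-\E\|\mathbf y_{t+h}-\widehat{\mathbf y}_{t+h|t}\|^2=\|H\|_2^2-\|H-K\|_2^2 .
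\]
Let $\EV_s$ be the supremum of $\EV$ over all rules with $s$ components, and let $\EV_\infty=\|H\|_2^2$.

\subsection{Criteria for Local Optimality}

Put $R=H-K$. We call $(\Gamma,B)$ a \emph{local solution} if the loss has zero first derivative and nonnegative second derivative along every direction $(\dot\Gamma,\dot B)$ with finite lags. Explicitly,
\begin{equation}\label{soc}
\langle R,\dot\Gamma B+\Gamma\dot B\rangle=0,\qquad
2\langle R,\dot\Gamma\dot B\rangle\le\|\dot\Gamma B+\Gamma\dot B\|_2^2 .
\end{equation}
Every local minimum in $\HH^\infty\times\HH^2$ is a local solution. So is every limit point of a sequence of local minima of (\ref{rule}) in which $c$ and $k$ tend to infinity. A rule with finite lags that is not a local solution can be improved by an arbitrarily small step, after it is padded with finitely many zero coefficients.

The directions $\dot B$ with finite lags are dense in $\HH^2$, and the Fej\'er means of any $\dot\Gamma\in\HH^\infty$ converge to it boundedly almost everywhere. Therefore (\ref{soc}) extends to all directions in $\HH^\infty\times\HH^2$. The direction $(0,B)$ gives $\langle R,K\rangle=0$, so that $\EV(K)=\|K\|_2^2$ at a local solution.

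\section{Computing the Components Jointly}

Our main result compares any local solution with the global optimum for a smaller number of components.

\begin{theorem}\label{upper}
There is an absolute constant $C_*$ such that, for all $r\ge s\ge1$, every local solution with $r$ components satisfies
\[
\EV(K)\ge(1-\omega_{r,s})\,\EV_s,\qquad \omega_{r,s}=\Big(\frac{C_*s}{r}\Big)^{r/(40s)} .
\]
\end{theorem}

The next theorem shows that the error term cannot be removed, and that its logarithm has the right order.

\begin{theorem}\label{lower}
Let $r\ge s\ge1$ and $p=\lceil r/s\rceil$. There are a finite moving average process and a rule with $r$ components and finite lags that is a local minimum in $\HH^\infty\times\HH^2$ and satisfies
\[
0<\EV(K)\le\big(1-\tfrac12(9p)^{-p}\big)\,\EV_s .
\]
\end{theorem}

Consider the smallest $r\ge s$ for which every local solution, for every process, explains at least $(1-\varepsilon)\EV_s$. By the two theorems, for small $\varepsilon$ this number lies between two absolute multiples of
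\[
s\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
\]

The idea behind Theorem \ref{upper} is geometric. Let $L$ be the transfer function of a competing rule with $s$ components. If $G$ is a constant antisymmetric matrix with $G^2=-I$, then $x\mapsto L-(I+xG)^{-1}(L-K)$ traces a circle on which $K$ and $L$ are opposite points. A local minimum of the distance to $H$ along a circle is a global one, so $K$ would be at least as good as $L$. The points of this circle generally need $r+s$ components. They need only $r$ if $G$ satisfies $s^2$ linear constraints, but these constraints change with the frequency, while $G$ must remain one-sided. Lemma \ref{key} in the Appendix constructs a random one-sided $G$ that satisfies them and has the required properties on average. It tolerates a condition number for the constraints as large as a small power of $(r/s)^{r/s}$. A ridge term enforces this bound, at the cost $\omega_{r,s}$.

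\subsection{Rules with Finitely Many Lags}

An algorithm only visits rules with finite lags and never satisfies (\ref{soc}) exactly. The following version of Theorem \ref{upper} applies to these rules. For $0<\tau<1$, let $g_\tau$ be the supremum of the increase in $\EV$ that can be obtained by changing the loadings $\Gamma$ by at most $\tau\|\Gamma\|_\infty$ in $\HH^\infty$ and then refitting the components, which is a linear least squares problem.

\begin{theorem}\label{descent}
There is an absolute constant $C$ such that every rule with $r\ge s$ components, $\Gamma\ne0$ and $\EV(K)\ge0$ satisfies
\[
\EV(K)\ge(1-\omega_{r,s})\,\EV_s-Cr^6\big(\tau\,\EV_\infty+g_\tau/\tau^2\big),\qquad 0<\tau<1 .
\]
\end{theorem}

If the rule has finite lags, the approximation argument of Section 2.2 shows that $g_\tau$ can be approached by rules with finite lags. Suppose that we take steps of this kind, each gaining at least $g_\tau/2$, until $g_\tau\le\tau^3\EV_\infty$. There are at most $2\tau^{-3}$ steps, and the final rule explains at least $(1-\omega_{r,s})\EV_s-2Cr^6\tau\EV_\infty$. The bound on the number of steps depends neither on the initial rule nor on the process. We make no claim about the cost of a step or the number of lags that it adds.

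\section{Computing the Components Sequentially}

\citet{PY} compute each component by fitting a single component to the residuals of the previous ones, which are not revised. In our notation this gives $K_1,K_2,\dots$, where $K_j$ comes from a rule with one component for the target $H-K_1-\dots-K_{j-1}$. The constant $C_*$ produced by our proof is very large, so we also give bounds that are informative for few components.

\begin{theorem}\label{seq}
(a) If each $K_j$ comes from a local solution for its target, then for all $j,s\ge1$,
\[
\EV(K_1+\dots+K_j)\ge\frac{j}{j+s+4}\,\EV_s .
\]
(b) Every local solution with $r\ge s$ jointly fitted components satisfies $\EV(K)\ge\EV_s/6$.
\end{theorem}

Since $\EV_q=\EV_\infty$, the sequential procedure converges to the best linear forecast, whichever local solutions are found. If that forecast can be written with $s$ components, the excess mean squared error after $j$ steps is at most $(s+4)\EV_\infty/(j+s+4)$.

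The constant $1/6$ cannot be raised above $1/5$. Take scalar series with $H=2+\zeta^2$ and $\Gamma=B=\zeta$. Then $R=2$, and (\ref{soc}) holds because $4\dot\Gamma(0)\dot B(0)\le\|\dot\Gamma+\dot B\|_2^2$. Here $\EV(K)=1$ and $\EV_1=5$.

\section{Methods Covered by the Results}

\subsection{Dynamic Principal Components and Redundancy Analysis}

Dynamic redundancy analysis, as defined by \citet{PY}, is the least squares problem of Section 2. One-sided dynamic principal components are the case $\mathbf z_t=\mathbf y_t$, $h=0$. Theorems \ref{upper}, \ref{descent} and \ref{seq} therefore apply to both, and Section 6 shows that Theorem \ref{lower} does too. Since only second moments are used, the theorems also apply to the loss computed from a fitted stationary model, such as a long vector autoregression.

\subsection{Dynamic Canonical Correlation and Frozen Lags}

Dynamic canonical correlation minimizes the determinant of the covariance matrix of the forecast errors instead of its trace. We measure the gain of a rule under this criterion by the reduction that it produces in the logarithm of that determinant. Another variant keeps least squares but does not allow $c$ and $k$ to grow. In both cases local minima can be arbitrarily bad, however many components are used.

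\begin{theorem}\label{neg}
Let $r\ge1$ and $\varepsilon>0$.

(a) There is a process for which the determinant criterion with $r$ components has a local minimum in $\HH^\infty\times\HH^2$ whose gain is less than $\varepsilon$ times the gain of a rule with one component.

(b) For any $c\ge0$ and $k\ge1$ there is a process for which the least squares loss of (\ref{rule}) with $r$ components has a local minimum that explains less than $\varepsilon$ times the variance explained by one component with the same $c$ and $k$.
\end{theorem}

Part (a) adds a computational reason to the statistical one that \citet{PY} give for preferring least squares. Part (b) shows that directions with additional lags are needed in the definition of a local solution.

\section{A Factor Model Example}\label{example}

The process in Theorem \ref{lower} is a factor model in which the factors reach the series with different delays. Write $r=r_1+\dots+r_s$ with $1\le r_j\le p$, and put $\theta=\sqrt{2p}$ and $\lambda=\sqrt{8p+1}$. Let $\Psi$ be the $r\times s$ block diagonal filter whose $j$th block is the column $(\lambda\zeta,\lambda^2\zeta^2,\dots,\lambda^{r_j}\zeta^{r_j})'$. Take $\mathbf z_t=\mathbf u_t$ of dimension $s+r$ and
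\begin{equation}\label{ex}
H=\begin{pmatrix}\theta I_s&0\\ \Psi&I_r\end{pmatrix}.
\end{equation}
The first $s$ shocks are common factors. Each of the last $r$ series also has a predictable idiosyncratic part of variance one.

The rule that uses the $s$ factors misses only the idiosyncratic parts, and its excess error is $r\le ps$. The rule
\begin{equation}\label{trap}
\Gamma=[0;I_r],\qquad B=[\Psi,I_r]
\end{equation}
spends one component on each of the last $r$ series and ignores the first $s$. Its excess error is $2ps$, at least twice as large, and yet it is a local minimum. For $s=1$ and $r=2$, the two components of (\ref{trap}) explain a variance of $308$, whereas the single factor explains $310$.

The inverse of $H$ is a polynomial. We may therefore also take $\mathbf z_t=\mathbf y_t=\sum_jH_j\mathbf u_{t-j}$ and $h=0$, which gives the same example for one-sided dynamic principal components.

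\section{Conclusions}

Lags create local minima that do not exist in reduced rank regression, and no fixed number of extra components removes them. Their cost is nevertheless bounded uniformly over processes, and it decreases faster than exponentially in the ratio $r/s$. This requires the least squares criterion and the freedom to add lags. It suggests that, when a descent algorithm stops, one should pad its solution with zero lags and continue from there.

Several questions remain open. We have not found the best constant in the exponent of Theorem \ref{upper}, and we do not know whether the rate $1/j$ in Theorem \ref{seq} is optimal. We have also not studied sampling error, which limits the number of lags and components that can be added in practice, or the effect of a lasso penalty.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

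\subsection{Auxiliary Results}

The letter $C$ denotes an absolute constant that may change from line to line. Relations between matrix functions hold almost everywhere on the circle, unless the disc is mentioned. We use three classical theorems.

\begin{itemize}
\item[(F1)] \emph{Spectral factorization} \citep{WM}. Let $S$ be a measurable Hermitian matrix function on the circle, bounded and uniformly positive definite, with $S(\bar\zeta)=\overline{S(\zeta)}$. Then $S=W_1^*W_1=W_2W_2^*$ with $W_i,W_i^{-1}\in\HH^\infty$.
\item[(F2)] \emph{The Beurling--Lax theorem} \citep{Ha}. A closed subspace of column vectors in $\HH^2$ that is invariant under multiplication by $\zeta$ has the form $U\HH^2$, with $U\in\HH^\infty$ and $U^*U=I$.
\item[(F3)] \emph{The corona theorem} of Carleson, in the dimension free form due to \citet{Ro}, Tolokonnikov and Uchiyama; see \citet[Appendix 3]{Ni}. If $f_j\in\HH^\infty$ and $0<\kappa^2\le\sum_j|f_j|^2\le1$ in the disc, there are $g_j\in\HH^\infty$ with $\sum_jf_jg_j=1$ and $(\sum_j|g_j|^2)^{1/2}\le C\kappa^{-4}$.
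\end{itemize}

Real coefficients are obtained in (F1) from the uniqueness of the factor with $W_i(0)$ positive definite, in (F2) by using a real orthonormal basis of the wandering subspace, and in (F3) by averaging $g_j(\zeta)$ with $\overline{g_j(\bar\zeta)}$. Every function to which we apply (F1) is built from real filters and has the required symmetry.

Given a rule $(\Gamma,B)$ and $\eta>0$, factor $\Gamma^*\Gamma+\eta I=W^*W$. The rule $(\Gamma W^{-1},WB)$ has the same $K$, and
\begin{equation}\label{norm}
\|\Gamma W^{-1}\|_\infty\le1,\qquad \|WB\|_2^2=\|K\|_2^2+\eta\|B\|_2^2 .
\end{equation}
This invertible change of variables preserves local solutions.

The first lemma is a determinant estimate for the completion known as Tolokonnikov's lemma. For a filter $P$ whose smaller dimension is $s$, put $|P|=s^{-1/2}\sup_{|\zeta|<1}\|P(\zeta)\|_F$. Thus $|P|\le\|P\|_\infty$.

\begin{lemma}\label{compl}
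Let $P,Q\in\HH^\infty$ have sizes $s\times n$ and $n\times s$, with $s<n$ and $PQ=I_s$. There is an $n\times(n-s)$ filter $U\in\HH^\infty$ with $U^*U=I$ and $PU=0$ such that, in the disc,
\[
|\det[Q,U]|\ge|P|^{-s},\qquad \det(U^*U)\ge(|P|\,|Q|)^{-2s}.
\]
\end{lemma}

\noindent\textbf{Proof.}
By (F2), the kernel of $P$ in $\HH^2$ is $U\HH^2$. It contains the columns of $I-QP$, so $I-QP=UU_0$ with $U_0=U^*(I-QP)\in\HH^\infty$. Since $PU=0$ and $I-QP$ has rank $n-s$, the filter $U$ has $n-s$ columns. Hence $[Q,U]$ is square, with inverse $[P;U_0]$. On the circle, row operations and Hadamard's inequality give
\[
|\det[P;U_0]|=|\det[P;U^*]|\le|P|^s .
\]
The maximum principle extends the bound on $\det[P;U_0]$ to the disc, which proves the first inequality. The second follows from $|\det[Q,U]|^2\le\det(Q^*Q)\det(U^*U)$ and $\det(Q^*Q)\le|Q|^{2s}$. \hfill$\square$

\medskip
The second lemma approximates the adjoint of a filter by a one-sided filter in two norms at once. It is an instance of the $H^1$--BMO inequality for functions with values in a normed space; see \citet{Bo}. We include the standard stopping time argument to show that the constant does not depend on the dimensions.

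\begin{lemma}\label{bmo}
Let $U\in\HH^\infty$ and $\ell>0$ satisfy $\|U\|_\infty\le1$ and $\det(U^*U)\ge e^{-\ell}$ in the disc. Then there is $Y\in\HH^\infty$ with $\|Y\|_\infty\le73$ and $\|Y-U^*\|_F\le72\sqrt\ell$ on the circle.
\end{lemma}

\noindent\textbf{Proof.}
On complex matrices let $\mathsf n(A)=\|A\|+\ell^{-1/2}\|A\|_F$, and let $\mathsf n^\circ$ be its dual norm for the pairing $\tr(AB)$. Let $\mu_w$ be the harmonic measure of a point $w$ of the disc. Since $1-x\le-\log x$,
\[
\int\|U-U(w)\|_F^2\,d\mu_w\le\tr\{I-U(w)^*U(w)\}\le\ell .
\]
Consequently
\begin{equation}\label{osc}
\int\mathsf n(U^*-U(w)^*)\,d\mu_w\le3 .
\end{equation}

Let $f$ be a complex matrix polynomial with $f(0)=0$. Let $w_t$ be a planar Brownian motion started at $0$ and stopped at the time $t_\infty$ when it reaches the circle. Put $f^\star=\sup_t\mathsf n^\circ(f(w_t))$. For $j\in\mathbb Z$, let $t_j$ be the smaller of $t_\infty$ and the first time that $\mathsf n^\circ(f(w_t))\ge2^j$. Then
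\[
f(w_{t_\infty})=\sum_j\Delta_j,\qquad \Delta_j=f(w_{t_{j+1}})-f(w_{t_j}).
\]
The increment $\Delta_j$ has conditional mean zero at time $t_j$, vanishes unless $t_j<t_\infty$, and satisfies $\mathsf n^\circ(\Delta_j)\le3\cdot2^j$. By the strong Markov property and (\ref{osc}),
\begin{align*}
\Big|\int\tr(U^*f)\Big|
&\le\sum_j\big|\E\tr\{(U(w_{t_\infty})-U(w_{t_j}))^*\Delta_j\}\big|\\
&\le9\sum_j2^j\,\mathbb P(f^\star\ge2^j)\le18\,\E f^\star .
\end{align*}
The function $\mathsf n^\circ(f)^{1/2}$ is subharmonic, so Doob's $L^2$ inequality gives $\E f^\star\le4\int\mathsf n^\circ(f)$.

By the Hahn--Banach theorem there is a function $\phi$ with $\mathsf n(\phi)\le72$ and $\int\tr(\phi f)=\int\tr(U^*f)$ for all such $f$. Then $Y=U^*-\phi$ has no negative Fourier coefficients and satisfies both bounds. Averaging $Y(\zeta)$ with $\overline{Y(\bar\zeta)}$ makes its coefficients real. \hfill$\square$

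\subsection{Construction of the Random Direction}

\begin{lemma}\label{key}
There is an absolute constant $C_0\ge2$ with the following property. Let $r\ge s$, $n=r+s$ and $\nu=n/s$. Let $P,Q$ be as in Lemma \ref{compl}, put $M=\|P\|_\infty\|Q\|_\infty$, and let $D\in\HH^2$ be a nonzero $n\times d$ filter. If
\begin{equation}\label{cond}
M^{16s/r}\le\nu^{1/5}/C_0,
\end{equation}
then there is a random $n\times n$ filter $G\in\HH^\infty$, taking finitely many values, such that
\[
PGQ=0,\qquad P\,\E(G^2)\,Q=-I_s,\qquad \E\|GD\|_2^2\le\|D\|_2^2,\qquad \|G\|_\infty\le Cn^3 .
\]
\end{lemma}

\noindent\textbf{Proof.}
Put $\varepsilon=\nu^{-1/5}$. Let $\rho=\|D\|_F/\sqrt n$, a function on the circle that is positive almost everywhere. Since $M\ge1$, condition (\ref{cond}) gives $\nu\ge32$. The constants $C$ below do not depend on $C_0$, which is chosen at the end.

\medskip\noindent\emph{Step 1. Damping the large singular values of $D$.}
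By (F1) there is $V$, with $V,V^{-1}\in\HH^\infty$, such that
\[
(V^*V)^{-1}=I+\varepsilon^2DD^*/\rho^2 .
\]
Equivalently, $VV^*+\varepsilon^2(VD)(VD)^*/\rho^2=I$. The matrix $\varepsilon^2DD^*/\rho^2$ has trace $\varepsilon^2n$. Hence
\begin{equation}\label{V}
\|V\|\le1,\qquad \|VD\|\le\rho/\varepsilon,\qquad \|I-V^*V\|_F^2\le\varepsilon^2n,
\end{equation}
and $|\det V^{-1}|^2\le e^{\varepsilon^2n}$ on the circle, and therefore in the disc. Lemma \ref{bmo} gives $Y\in\HH^\infty$ with
\begin{equation}\label{Y}
\|Y\|\le C,\qquad\|Y-V^*\|_F\le C\varepsilon\sqrt n,\qquad\|I-YV\|_F\le C\varepsilon\sqrt n .
\end{equation}
Put $\widetilde P=PV^{-1}$ and $\widetilde Q=VQ$, so that $\widetilde P\widetilde Q=I_s$. Since $\|\widetilde P\|_F^2\le\|P\|^2(s+\varepsilon^2n)\le n\|P\|^2$,
\begin{equation}\label{tilde}
|\widetilde P|\le\sqrt\nu\,\|P\|_\infty,\qquad|\widetilde Q|\le\|Q\|_\infty .
\end{equation}

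\medskip\noindent\emph{Step 2. A filter of trace $n$ annihilated by $P$ and by $Q$.}
Apply Lemma \ref{compl} to $(P,Q)$ and to $(\widetilde Q',\widetilde P')$. We obtain contractions $U_1$ and $U_2$, of sizes $n\times r$ and $r\times n$, with $PU_1=0$ and $U_2\widetilde Q=0$. With $J=U_2VU_1$,
\[
[\widetilde P;U_2]\,V\,[Q,U_1]=\diag(I_s,J).
\]
So $|\det J|\ge M^{-s}e^{-\varepsilon^2n/2}\ge M^{-s}e^{-r}$ in the disc. By the inequality of the arithmetic and geometric means,
\[
e^{-1}M^{-s/r}\le\|J\|_F/\sqrt r\le1\qquad\text{in the disc.}
\]
Applying (F3) to the entries of $J/\sqrt r$ gives an $r\times r$ filter $J^\sharp\in\HH^\infty$ with
\[
\tr(JJ^\sharp)=n,\qquad\|J^\sharp\|_F\le\Lambda\sqrt n,\qquad\text{where }\Lambda=CM^{4s/r}\ge1 .
\]
By (\ref{cond}), $\Lambda^4\varepsilon\le C/C_0$. Define $Z_1=U_1J^\sharp$, $Z_2=U_2V$ and $T=Z_1U_2$. Then
\begin{equation}\label{Z}
\begin{gathered}
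PZ_1=0,\qquad PT=0,\qquad Z_2Q=0,\qquad \tr(Z_2Z_1)=\tr(VT)=n,\\
\|Z_2\|\le1,\qquad\|T\|_F\le\|Z_1\|_F\le\Lambda\sqrt n .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 3. A random rotation that satisfies the constraint.}
Let $\Omega$ be a constant antisymmetric $n\times n$ matrix whose entries above the diagonal are independent and equal to $\pm n^{-1/2}$ with equal probabilities. For any complex matrix $A$,
\begin{equation}\label{Om}
\E(\Omega A\Omega)=\{A'-(\tr A)I\}/n .
\end{equation}

Regard the linear maps $\mathcal P(A)=PA\widetilde Q$ and $\mathcal Q(A)=QA\widetilde P$ as filters of sizes $s^2\times n^2$ and $n^2\times s^2$. Then $\mathcal P\mathcal Q=I$. The Frobenius norm of a Kronecker product is the product of the norms, so (\ref{tilde}) gives $|\mathcal P|\,|\mathcal Q|\le M^2\sqrt\nu$. Let $\mathcal U$ be the filter given by Lemma \ref{compl} for this pair. Let $\mathcal Y$ be the filter given by Lemma \ref{bmo} for $\mathcal U$, with $\ell=s^2\log(M^4\nu)$. By (\ref{cond}),
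\[
\ell\le Cs^2\nu\log\nu\le C\varepsilon^4n^2 .
\]
Therefore $\mathcal E=I-\mathcal U\mathcal Y$ satisfies
\[
\|\mathcal E\|_F\le\|I-\mathcal U\mathcal U^*\|_F+\|\mathcal U^*-\mathcal Y\|_F\le s+72\sqrt\ell\le C\varepsilon^2n .
\]
Put $N=\mathcal E(Y\Omega)$, a random $n\times n$ filter. We have $\mathcal P\mathcal U=0$. Also, $\Omega$ is $\sqrt{2/n}$ times a sum of orthonormal matrices with independent signs. It follows that
\begin{equation}\label{N}
P(Y\Omega-N)VQ=0,\qquad \E\|N\|_F^2\le\frac2n\|Y\|^2\|\mathcal E\|_F^2\le C\varepsilon^4n .
\end{equation}

Now set
\[
\delta=\frac1{2\Lambda^2},\qquad X=Y-\delta T,\qquad G_1=(X\Omega-N)V .
\]
By (\ref{Z}) and (\ref{N}), $PG_1Q=0$. The term $\delta T$ creates the margin that will absorb the errors. Indeed, (\ref{V}) and (\ref{Z}) give
\[
\|V^*-\delta T\|_F^2\le n(1-2\delta+\delta^2\Lambda^2)=n(1-\tfrac32\delta),
\]
and so $\|X\|_F^2\le n(1-\frac32\delta+C\varepsilon)$ by (\ref{Y}). By (\ref{Om}), $\E(\Omega'X^*X\Omega)\le(\|X\|_F^2/n)I$. By (\ref{V}) and (\ref{N}),
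\begin{equation}\label{NVD}
\E\|NVD\|_F^2\le C\varepsilon^2n\rho^2 .
\end{equation}
Since $\|VD\|_F^2\le n\rho^2$, the triangle inequality yields
\begin{equation}\label{cost1}
\E\|G_1D\|_F^2\le(1-\tfrac32\delta+C\varepsilon)\,n\rho^2 .
\end{equation}

\medskip\noindent\emph{Step 4. The mean square of $G_1$.}
Define
\begin{equation}\label{F}
F=\E(G_1^2)+(1-\delta)(I-\delta TV)\in\HH^\infty .
\end{equation}
Write $G_1^2=X\Omega VX\Omega V-X\Omega VNV-NVG_1$ and $E=I-YV$. We have $XV=I-\delta TV-E$ and $\tr(VX)=n(1-\delta)-\tr E$. Then (\ref{Om}) gives
\[
F=\frac1nX(VX)'V+(1-\delta)E+\frac{\tr E}{n}XV-\E(X\Omega VNV)-\E(NVG_1).
\]
Multiply on the right by $D$ and use $\|AB\|_*\le\|A\|_F\|B\|_F$. The nuclear norms of the five terms are at most, in order,
\[
\frac{\|X\|_F^2\|VD\|}{n},\qquad \|E\|_F\|D\|_F,\qquad\frac{\|E\|_F}{\sqrt n}\|X\|_F\|D\|_F,
\]
\[
\big(\E\|X\Omega\|_F^2\;\E\|NVD\|_F^2\big)^{1/2},\qquad\big(\E\|N\|_F^2\;\E\|G_1D\|_F^2\big)^{1/2}.
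\]
The first is at most $C\rho/\varepsilon\le C\varepsilon n\rho$, because $\varepsilon^2n\ge1$. The others are at most $C\varepsilon n\rho$ by (\ref{Y}), (\ref{N}), (\ref{NVD}) and (\ref{cost1}), since $\E\|X\Omega\|_F^2\le\|X\|_F^2\le Cn$. Thus
\begin{equation}\label{FD}
\|FD\|_*\le C\varepsilon n\rho .
\end{equation}

\medskip\noindent\emph{Step 5. Cancelling $F$.}
By (F1) there is $F_1$, with $F_1,F_1^{-1}\in\HH^\infty$, such that
\[
F_1F_1^*=\rho^{-1}(FDD^*F^*)^{1/2}+\varepsilon I .
\]
The right side is bounded by (\ref{FD}). Put $F_2=F_1^{-1}F$. If $\sigma_i$ are the singular values of $FD$, then
\[
\|F_1\|_F^2=\sum_i\frac{\sigma_i}{\rho}+\varepsilon n\le C\varepsilon n,\qquad
\|F_2D\|_F^2=\sum_i\frac{\sigma_i^2}{\sigma_i/\rho+\varepsilon}\le C\varepsilon n\rho^2 .
\]
Let $\Xi$ be a constant $n\times r$ matrix with independent symmetric entries $\pm n^{-1/2}$, and put
\[
G_2=F_1\Xi Z_2-Z_1\Xi'F_2 .
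\]
By (\ref{Z}) and the identity $\E(\Xi A\Xi')=(\tr A)I/n$, we have $PG_2Q=0$ and
\[
P\,\E(G_2^2)\,Q=-PF_1\,\E(\Xi Z_2Z_1\Xi')\,F_2Q=-PFQ .
\]
Moreover,
\[
\E\|G_2D\|_F^2\le\frac2n\big(\|F_1\|_F^2\|Z_2D\|_F^2+\|Z_1\|_F^2\|F_2D\|_F^2\big)\le C\Lambda^2\varepsilon\,n\rho^2 .
\]
Together with (\ref{cost1}), (\ref{F}) and $PT=0$, this gives
\[
P\,\E(G_1^2+G_2^2)\,Q=-(1-\delta)I_s,
\]
\[
\E\big(\|G_1D\|_2^2+\|G_2D\|_2^2\big)\le(1-\tfrac32\delta+C\Lambda^2\varepsilon)\|D\|_2^2 .
\]
Since $\Lambda^4\varepsilon\le C/C_0$, we can choose $C_0$ so that $C\Lambda^2\varepsilon\le\delta/2$. Let $G$ be $\sqrt{2/(1-\delta)}$ times $G_1$ or $G_2$, each with probability $1/2$. It has the first three properties.

For the last property, note that $\|\Omega\|_F,\|\Xi\|_F\le\sqrt n$. Hence $\|N\|_F$ and $\|G_1\|$ are at most $Cn^{3/2}$. Since $\E\|G_1\|_F^2\le Cn$, we have $\|F\|\le Cn$ and $\|F_2\|\le C\varepsilon^{-1/2}n$. Thus $\|G_2\|\le C\Lambda\varepsilon^{-1/2}n^2\le Cn^3$. \hfill$\square$

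\subsection{Proof of Theorem \ref{upper}}

Take $C_*=4^{40}C_0^5$. Since $\EV(K)\ge0$, we may assume that $\omega_{r,s}<1$ and $\EV_s>0$. Put $\gamma=\omega_{r,s}/2$ and $n=r+s$.

Let $(A,b)$ be a rule with $s$ components such that $L=Ab$ has $\EV(L)>0$. After multiplying $b$ by the best scalar, which does not decrease $\EV(L)$, we have $\|L\|_2^2=\EV(L)\le\EV_s$. By (\ref{norm}) we may assume that $\|A\|_\infty\le1$ and $\|b\|_2^2\le2\EV_s$.

Fix $\eta>0$ and use (F1) to write
\[
[\Gamma,A]^*[\Gamma,A]+\diag(\eta I_r,\gamma I_s)=W^*W .
\]
Define
\[
\Theta=[\Gamma,A]W^{-1},\qquad P=[0,I_s]W^{-1},\qquad Q=W[0;I_s],\qquad D=W[-B;b].
\]
Then $PQ=I_s$, $\Theta^*\Theta+\gamma P^*P\le I$ and $Q^*Q=A^*A+\gamma I\le2I$. So $\Theta$ is a contraction, and
\[
M^2\le\frac2\gamma=4\Big(\frac{r}{C_*s}\Big)^{r/(40s)}\le\Big(\frac{\nu}{C_0^5}\Big)^{r/(40s)} .
\]
This is condition (\ref{cond}), and it holds for every $\eta$. Also $D\ne0$, and
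\begin{equation}\label{D}
\Theta D=L-K,\qquad\|D\|_2^2=\|L-K\|_2^2+\eta\|B\|_2^2+\gamma\|b\|_2^2 .
\end{equation}

We next associate a curve of rules with each $G\in\HH^\infty$ such that $PGQ=0$. The lower right $s\times s$ block of $W^{-1}GW$ is $PGQ=0$. Call its upper right block $G_{12}$. For small real $x$, put
\[
\Gamma_x=\Theta(I+xG)^{-1}W[I_r;0],\qquad B_x=B+xG_{12}b .
\]
This is a smooth curve of rules with $r$ components, and it passes through $(\Gamma,B)$ at $x=0$. Since $W[B_x;0]=(I+xG)Qb-D$ and $\Theta Qb=L$,
\[
K_x=\Gamma_xB_x=L-\Theta(I+xG)^{-1}D=K+x\Theta GD-x^2\Theta G^2D+O(x^3).
\]
With the linear functional $\Phi(G)=\langle R,\Theta GD\rangle$, we obtain
\begin{equation}\label{taylor}
\EV(K_x)-\EV(K)=2x\Phi(G)-x^2\{2\Phi(G^2)+\|\Theta GD\|_2^2\}+O(x^3).
\end{equation}
The loss is a continuous polynomial on $\HH^\infty\times\HH^2$. By (\ref{soc}), its gradient at $(\Gamma,B)$ is zero and its Hessian is nonnegative. Hence
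\begin{equation}\label{two}
\Phi(G)=0\quad\text{and}\quad-2\Phi(G^2)\le\|GD\|_2^2\qquad\text{whenever }PGQ=0 .
\end{equation}

We now average the second order condition over a random direction, a device also used by \citet{MMMO}. Let $G$ be given by Lemma \ref{key}. The filter $G_0=I+\E(G^2)$ satisfies $PG_0Q=0$, so (\ref{two}) gives
\begin{equation}\label{avg}
2\Phi(I)=2\Phi(G_0)-2\E\Phi(G^2)\le\E\|GD\|_2^2\le\|D\|_2^2 .
\end{equation}
By (\ref{D}),
\begin{equation}\label{last}
\EV(L)-\EV(K)=2\Phi(I)-\|L-K\|_2^2\le\eta\|B\|_2^2+\omega_{r,s}\EV_s .
\end{equation}
Let $\eta\to0$ and take the supremum over $L$. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}

Use (\ref{ex}) and (\ref{trap}). The rule $L=[\theta I_s;\Psi][I_s,0]$ has $s$ components, and
\[
\EV(L)-\EV(K)=2ps-r\ge ps,\qquad \EV(L)\le s\Big(2p+\sum_{i=1}^p\lambda^{2i}\Big)\le2s(9p)^p .
\]
This gives the stated inequality. It remains to show that (\ref{trap}) is a local minimum.

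We first prove that every $s\times r$ filter $X\in\HH^\infty$ satisfies
\begin{equation}\label{lb}
2\theta\|X(0)\|_F\le\|XB\|_2 .
\end{equation}
Since $\|XB\|_2^2=\|X\Psi\|_2^2+\|X\|_2^2$, it suffices to treat one row of $X$ and one block of $\Psi$. Let $x_i=\sum_lx_{i,l}\zeta^l$ be the corresponding entries of $X$, and let $g_i$ be the coefficient of $\zeta^i$ in $\sum_j(\lambda\zeta)^jx_j$. Then
\[
x_{i,0}=\lambda^{-i}g_i-\sum_{1\le j<i}\lambda^{j-i}x_{j,i-j},
\]
and the Cauchy--Schwarz inequality gives
\[
(\lambda^2-1)\,x_{i,0}^2\le g_i^2+\sum_{1\le j<i}x_{j,i-j}^2 .
\]
Different values of $i$ use different coefficients on the right. Summing over $i$ and using $\lambda^2-1=4\theta^2$ proves (\ref{lb}).

For a rule near (\ref{trap}), the lower block of the loadings is invertible in $\HH^\infty$ and can be moved into the components. Its transfer function is then $[X;I_r](B+N)$, with $N\in\HH^2$ and $\|X\|_\infty^2\le1/2$. Since $\Psi(0)=0$, its excess error minus $s\theta^2$ is at least
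\[
\|N\|_2^2-2\theta\|X(0)\|_F\|N\|_2+\|XB+XN\|_2^2 .
\]
The last term is at least $\frac12\|XB\|_2^2-\frac12\|N\|_2^2$. By (\ref{lb}), the whole expression is at least $\frac12(\|N\|_2-\|XB\|_2)^2\ge0$. \hfill$\square$

\subsection{Proof of Theorem \ref{descent}}

We follow the proof of Theorem \ref{upper}, replacing (\ref{two}) by an approximate version. Since $\EV(K)$ and $\EV(L)$ are nonnegative, $\|R\|_2\le\|H\|_2$ and $\|L-K\|_2\le2\|H\|_2$. Take $\eta\le\|\Gamma\|_\infty^2$ so small that (\ref{D}) gives $\|D\|_2^2\le7\EV_\infty$.

Let $PGQ=0$, $\|G\|_\infty\le1$ and $x=\pm\tau/4$. Then
\[
\|\Gamma_x-\Gamma\|_\infty\le\frac{|x|}{1-|x|}\big(\|\Gamma\|_\infty^2+\eta\big)^{1/2}\le\tau\|\Gamma\|_\infty .
\]
So the left side of (\ref{taylor}) is at most $g_\tau$. By the Neumann series, its remainder is at most $C\tau^3\EV_\infty$ in absolute value. Put $\xi=\tau\EV_\infty+g_\tau/\tau^2$. Choosing the sign of $x$ to agree with that of $\Phi(G)$ gives $|\Phi(G)|\le C\xi$. Adding the inequalities for the two signs gives $-2\Phi(G^2)\le\|GD\|_2^2+C\xi$. By homogeneity, whenever $PGQ=0$,
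\[
|\Phi(G)|\le C\xi\|G\|_\infty,\qquad-2\Phi(G^2)\le\|GD\|_2^2+C\xi\|G\|_\infty^2 .
\]
The random filter of Lemma \ref{key} has $\|G\|_\infty\le Cn^3$, and so $\|G_0\|_\infty\le Cn^6$. Therefore (\ref{avg}) and (\ref{last}) hold with $Cn^6\xi$ added to the bound. Since $n\le2r$, the theorem follows. \hfill$\square$

\subsection{Proof of Theorem \ref{seq}}

(a) Let $(\Gamma,B)$ be a local solution with one component, and let $X\in\HH^2$ be a $q\times d$ filter of rank at most $n$. We claim that
\begin{equation}\label{one}
\langle R,X\rangle\le\sqrt{n+3}\,\|K\|_2\|X\|_2 .
\end{equation}
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, and let $l\ge1$. Let $S$ have the eigenvectors of $XX^*$ and the eigenvalues
\[
S_i=\min\{l,\ \sigma_i\|\Gamma\|/\|B\|+1/l\},
\]
with $S=lI$ where $B=0$. Factor $S=WW^*$ by (F1). In (\ref{soc}) take $\dot\Gamma=W\xi$ and $\dot B=\xi'W^{-1}X$, where $\xi$ is a vector of independent random signs. Then $\E(\dot\Gamma\dot B)=X$. The expected cross term in $\|\dot\Gamma B+\Gamma\dot B\|_F^2$ is at most $2\|\Gamma\|\|B\|\|W\|\|W^{-1}X\|$. Hence
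\[
2\langle R,X\rangle\le\int\|B\|^2\Big(\sum_iS_i+\max_iS_i\Big)+\int\|\Gamma\|^2\Big(\sum_i\frac{\sigma_i^2}{S_i}+\max_i\frac{\sigma_i^2}{S_i}\Big).
\]
Since $\|K\|_F=\|\Gamma\|\|B\|$,
\[
\|B\|^2S_i\le\sigma_i\|K\|_F+\|B\|^2/l,\qquad\|\Gamma\|^2\sigma_i^2/S_i\le\sigma_i\|K\|_F+\|\Gamma\|^2\sigma_i^2/l .
\]
Letting $l\to\infty$ gives $\langle R,X\rangle\le\int\|K\|_F(2\sigma_1+\sigma_2+\dots+\sigma_n)$, and (\ref{one}) follows by the Cauchy--Schwarz inequality.

The rest is a recursion of the kind used for greedy low rank approximation \citep{SGS}. Let $\Delta_j=\EV_s-\EV(K_1+\dots+K_j)$ and $R_j=H-K_1-\dots-K_j$. Since $\langle R_j,K_j\rangle=0$, we have $\Delta_{j-1}-\Delta_j=\|K_j\|_2^2$. If $L$ has $s$ components, then $X=L-K_1-\dots-K_j$ has rank at most $s+j$, and (\ref{one}) gives
\[
\EV(L)-\EV(K_1+\dots+K_j)=2\langle R_j,X\rangle-\|X\|_2^2\le(s+j+3)\|K_j\|_2^2 .
\]
Thus $(s+j+4)\Delta_j\le(s+j+3)\Delta_{j-1}$. Iterating gives $(s+j+4)\Delta_j\le(s+4)\EV_s$.

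\medskip
(b) The case $r=s=1$ is contained in (a), so let $r\ge2$. If $L$ has $s$ components, then $X=L-K=Ab$ for a rule $(A,b)$ with $n=r+s$ components. By (\ref{norm}) we may assume that $\Gamma$ and $A$ are contractions, and that $\|B\|_2$ and $\|b\|_2$ are arbitrarily close to $\|K\|_2$ and $\|X\|_2$.

In (\ref{soc}) take $\dot\Gamma=xA\Xi$ and $\dot B=x^{-1}\Xi'b$, where $\Xi$ is an $n\times r$ matrix of independent random signs. Since $\E(\Xi\Xi')=rI$ and $\E(\Xi\Gamma^*A\Xi)=(\Gamma^*A)'$,
\[
2r\langle R,X\rangle\le x^2n\|B\|_2^2+x^{-2}r\|b\|_2^2+2\|B\|_2\|b\|_2 .
\]
Minimizing over $x$ and using $n\le2r$, we get
\[
\langle R,X\rangle\le\frac{\sqrt{rn}+1}{r}\|K\|_2\|X\|_2\le2\|K\|_2\|X\|_2 .
\]
Hence $\EV(L)-\EV(K)=2\langle R,X\rangle-\|X\|_2^2\le4\EV(K)$. \hfill$\square$

\subsection{Proof of Theorem \ref{neg}}

In both parts $\mathbf u_t=(u_{0t},\dots,u_{rt})'$ and $\mathbf y_{t+h}=\sum_jH_j\mathbf u_{t-j}+\mathbf e_{t+h}$, where $\mathbf e$ is a white noise independent of $\mathbf u$.

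\medskip
(a) Let $0<\theta<1$, $\mathbf z_t=\mathbf u_t$ and $H=\diag(\theta,2\zeta I_r)$, and let $\mathbf e_t$ have covariance $\diag(1-\theta^2,I_r)$. The rule $\Gamma=[0;\zeta I_r]$, $B=[0,2I_r]$ has error covariance $I$ and gain $r\log5$. The single component $u_{0t}$ has gain $-\log(1-\theta^2)$, which tends to infinity as $\theta\to1$.

To see that $(\Gamma,B)$ is a local minimum, write a nearby rule as $[X;\zeta I+X_1]$, $[N,2I+N_1]$, and let $\Delta$ be the change in $K$. The error covariance is $I+E$, where
\[
E=\int\Delta\Delta^*-\theta(av'+va'),\qquad a=(1,0,\dots,0)',\qquad v=[X(0);X_1(0)]N(0).
\]
As the perturbation tends to zero, the two off-diagonal blocks of $\Delta$ give
\[
\|\Delta\|_2^2\ge(1-o(1))\big(\|N\|_2^2+4\|X(0)\|^2\big).
\]
Therefore $\|E\|_F=o(\|\Delta\|_2)$, and
\[
\tr E=\|\Delta\|_2^2-2\theta X(0)N(0)\ge(\tfrac12-o(1))\|\Delta\|_2^2 .
\]
For small perturbations, $\log\det(I+E)\ge\tr E-\|E\|_F^2\ge0$.

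\medskip
(b) Let $H=\diag(\theta,I_r)$ with $\theta>\sqrt{r/\varepsilon}$. Choose $0<\phi<1$ with $4\theta^2(1-\phi^{2c+2})\le1$. Let $\mathbf z_t$ be $\mathbf u_t$ with its first coordinate filtered by $(1-\phi\zeta)^{-c-1}$. The component obtained by applying $(1-\phi\zeta)^c$ to this coordinate, with loading $\theta(1-\phi\zeta)$ on the first response, explains $\theta^2$. The rule $\Gamma=[0;I_r]$, $B=[0,I_r]$ explains $r$.

A nearby rule with lags $(c,k)$ has the form $[X;I+X_1]$, $[N,I+N_1]$, where $\|X_1\|_\infty,\|N_1\|_\infty\le1/4$ and $N=\beta/(1-\phi\zeta)^{c+1}$ for a vector polynomial $\beta$ of degree at most $c$. Let $\vartheta=\{(\zeta-\phi)/(1-\phi\zeta)\}^{c+1}$. On the circle, $N\bar\vartheta=\beta/(\zeta-\phi)^{c+1}$, which has mean zero. Hence $N(0)=\int N\,(1-\vartheta(0)\bar\vartheta)$, and
\[
2\theta\|N(0)\|\le2\theta(1-\phi^{2c+2})^{1/2}\|N\|_2\le\|N\|_2 .
\]
The excess error of the nearby rule is therefore at least
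\[
\theta^2-2\theta\|X(0)\|\,\|N(0)\|+\tfrac12\|X\|_2^2+\tfrac12\|N\|_2^2\ge\theta^2,
\]
and $\theta^2$ is the excess error of $(\Gamma,B)$. \hfill$\square$

\end{document}
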